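# The Existence of Predictive Complexity for Pairs of Games and up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixability is known to be necessary and sufficient for a binary game to have predictive complexity. We extend this criterion to the problem of finding a superloss process of a convex game $B$ that is at most, up to an additive constant, every superloss process of another game $A$. The case $A=B$ is the classical problem, and the case $A=cB$ is complexity up to the factor $c$.

The answer depends on a curvature bound $\kappa$ and the sum $\Sigma$ of a series, both given explicitly by the entropies of the games. Without the requirement of semicomputability, the process exists if and only if $\kappa$ and $\Sigma$ are finite. With it, provided the terms of the series are computable, exactly one more condition is needed: $\Sigma$ must not be Martin-Löf random. For $A=B$ the criterion reduces to mixability, but for general pairs it is strictly weaker.

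**Keywords:** Predictive Complexity, Mixability, Legendre Transformation, Solovay Function.

## 1 Introduction

This paper asks when a single superloss process can compete with all others. Mixability is sufficient for this [VW98]. Kalnishkan and Vovk [KV00, Theorem 1] showed that it is necessary for binary games with signals, and Kalnishkan, Vovk and Vyugin [KVV04] removed the signals. Weaker complexities, with an unbounded additive term, were studied in [KVy02].

In Section 2, we allow the competing process and its competitors to belong to different games. The main example is the inequality $K\le cL+O(1)$. It can be achieved when some pair $(\beta,c)$ is allowable for the Aggregating Algorithm. By [Vovk98], allowability is also necessary if the additive term has to be logarithmic in the number of experts. Predictive complexity, however, puts no restriction on the additive constants. For $c=1$ the gap is closed in [KV00] by an argument of Watkins, which merges experts two at a time along a binary tree. For $c>1$ that argument fails, since each level of the tree costs another factor $c$. The linear inequalities of [Kaln99] do not settle the question either, since they concern complexities that already exist.

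In Section 3, we prove a criterion for pairs of games (Theorem 1). Sufficiency is treated in Subsect. 3.2 and necessity in Subsect. 3.3. Randomness enters through the theorem of Bienvenu and Downey on Solovay functions [BD09, BS11].

In Section 4, we compare the criterion with mixability. Subsect. 4.1 recovers the theorems of [KV00] and [KVV04] for computable games, and Subsect. 4.2 expresses the criterion for a factor $c>1$ through the Legendre transformation. Subsect. 4.3 gives three convex games. The first has complexity up to every factor $c>1$, although it has no allowable pairs. The second has complexity up to no factor. The third fails to have complexity up to the factor 2 only because $\Sigma$ is random.

## 2 Definitions

Outcomes are binary. A *game* is a nonempty set $S\subseteq[0,\infty]^2$ that is closed under increasing the coordinates and is the closure of $S\cap\mathbb R^2$. These are the generalised games of [KV00] with nonnegative losses. A game is *convex* if $S\cap\mathbb R^2$ is convex.

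Write $\langle p,s\rangle=(1-p)s_0+ps_1$, with $0\cdot\infty=0$. The *entropy*
$$H_S(p)=\inf_{s\in S\cap\mathbb R^2}\langle p,s\rangle$$
is finite, concave and continuous on $[0,1]$. For convex $S$, separation shows that $s\in S$ if and only if $\langle p,s\rangle\ge H_S(p)$ for all $p\in[0,1]$.

We call $S$ *computable* if $H_S$ is a computable function and the rational interior points of $S$ can be enumerated. This covers the games given by a computable continuous loss function with prediction space $[0,1]$. For any $s\in S$ and $\varepsilon>0$, some rational interior point of $S$ is coordinatewise at most $s+(\varepsilon,\varepsilon)$.

Let $\Lambda$ be the empty string. An *$S$-process* is a function $L:\{0,1\}^*\to[0,\infty]$ such that $L(\Lambda)=0$ and, for every $x$, some $s\in S$ satisfies
$$L(x\omega)\ge L(x)+s_\omega,\qquad \omega=0,1 .$$
If equality always holds with a finite $s$, then $L$ is the *loss process* of the strategy that predicts $s$ after $x$. A process that is semicomputable from above is a *superloss process*. We say that $K$ *dominates* $L$ if $K\le L+C$ for a constant $C$.

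**Definition 1.** *Predictive complexity for a pair $(A,B)$* is a $B$-superloss process that dominates every $A$-superloss process. For a computable $c\ge1$, complexity for $(cS,S)$ is called *complexity for $S$ up to the factor $c$*.

For $c=1$ this is ordinary predictive complexity.

**Definition 2.** A pair $(A,B)$ is *mixable* if there is $\eta>0$ such that, for all finite $s^1,\dots,s^n\in A$ and all probability vectors $(w_i)$, the point $z$ with coordinates
$$z_\omega=-\frac1\eta\ln\sum_i w_ie^{-\eta s^i_\omega}\tag{1}$$
belongs to $B$.

Thus $(S,S)$ is mixable exactly when $S$ is mixable. The pair $(cS,S)$ is mixable exactly when some $(\beta,c)$ is allowable for $S$ in the sense of [KV00].

We now define the quantities in the criterion. Write $t^+=\max(t,0)$ and put
$$\kappa=\sup_{0<\delta\le\min(p,1-p)}\frac{\min(p,1-p)}{\delta^2}\bigl(2H_B(p)-H_A(p-\delta)-H_A(p+\delta)\bigr)^+ .\tag{2}$$
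For $0<p\le q\le1$ and $k\ge1$, put
$$G(p,q)=\frac{H_B(p)-H_A(0)}p-\frac{H_A(q)-H_A(0)}q,\qquad W_k^0=\sup_{q\le2^kp}G(p,q)^+ .\tag{3}$$
By concavity, $G$ is nondecreasing in $q$. Define $W_k^1$ in the same way with the two outcomes exchanged, and let
$$W_k=W_k^0+W_k^1,\qquad \Sigma=\sum_{k\ge1}2^{-k}W_k .\tag{4}$$

Let $\mathbf m$ be the a priori probability on the positive integers. It is summable and semicomputable from below, and every nonnegative sequence with these two properties is $O(\mathbf m(k))$. "Random" always means Martin-Löf random.

**Proposition 1** ([BD09]; [BS11, Theorem 13]). *The sum of a computable convergent series of positive rationals $r_k$ is not random if and only if $r_k=o(\mathbf m(k))$.*

The same holds for computable nonnegative real terms. Indeed, rounding the $k$th term up by at most $2^{-k}=o(\mathbf m(k))$ changes the sum by a computable number.

## 3 The Existence of Predictive Complexity

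Throughout this section $A$ and $B$ are computable games and $B$ is convex. They may be unbounded, and no smoothness is assumed.

### 3.1 The Criterion.

**Theorem 1.**

1. *If $\kappa=\infty$ or $\Sigma=\infty$, there are two computable $A$-loss processes such that no $B$-process dominates both. In particular, there is no complexity for $(A,B)$.*
2. *If $\kappa$ and $\Sigma$ are finite, every countable family of $A$-processes is dominated by a single $B$-process.*
3. *If $\kappa$ and $\Sigma$ are finite and the sequence $(W_k)$ is computable, then complexity for $(A,B)$ exists if and only if $\Sigma$ is not random.*

We do not claim part 3 for uncomputable $(W_k)$. For existence, a suitable computable upper bound on $W_k$ is enough (Theorem 2).

Both directions use standard backward induction. A *bound* is a function $U:\{0,1\}^*\to[0,\infty]$ that is finite on only finitely many strings. Put
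$$T(v)=\min_{p\in[0,1]}\bigl(\langle p,v\rangle-H_B(p)\bigr),$$
so that, for real $t$, we have $v-(t,t)\in B$ exactly when $t\le T(v)$. Starting with $\hat U=\infty$ on long strings, define
$$\hat U(x)=\min\{U(x),\,T(\hat U(x0),\hat U(x1))\},\qquad \operatorname{val}U=\hat U(\Lambda).$$

An *experiment* generates a random string bit by bit, in a bounded number of steps. The current string determines whether it stops and, if not, the probability that the next bit is 1. Let $X$ be the final string, $\tau$ its length, and $p_t$ the probability used after $t$ bits.

**Lemma 1.**

(a) *Every $B$-process $K$ satisfies $\mathbf EK(X)\ge\mathbf E\sum_{t<\tau}H_B(p_t)$ in every experiment.*

(b) *$\operatorname{val}U$ is the minimum of $\mathbf E[U(X)-\sum_{t<\tau}H_B(p_t)]$ over experiments. Hence $\operatorname{val}U\ge-R$ if some $B$-process is at most $U+R$.*

(c) *If $U_1\ge U_2\ge\cdots$ are bounds with $\operatorname{val}U_n\ge-R$, there is a $B$-process $K\le\inf_nU_n+R$. If $R$ is rational and the $U_n$ form a computable sequence of rational tables, $K$ can be taken to be a superloss process.*

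*Proof.* Part (a) follows by taking conditional expectations at each step. Part (b) holds because the recursion for $\hat U$ is the dynamic programming equation of the stated minimisation.

For (c), let $Q=\lim_n\hat U_n$, a nonincreasing limit. Since $H_B\ge0$, we have $\hat U_n(x\omega)\ge\hat U_n(x)$, and so $Q\ge-R$. The inequalities
$$Q(x)\le\langle p,(Q(x0),Q(x1))\rangle-H_B(p)$$
are inherited from the $\hat U_n$. Put $K(\Lambda)=0$ and $K=Q+R$ elsewhere. In the effective case the $\hat U_n$ are uniformly computable, so $K$ is semicomputable from above. □

We also record an observation. Suppose that $H_B\le H_A$, fix $p\in(0,1)$, and put
$$u(\delta)=\frac{H_B(p)-H_A(p-\delta)}\delta,\qquad v(\delta)=\frac{H_B(p)-H_A(p+\delta)}\delta .\tag{5}$$
The numerators are convex in $\delta$ and nonpositive at $0$. Therefore $u$ is nondecreasing on $(0,p]$ and $v$ is nondecreasing on $(0,1-p]$.

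### 3.2 Sufficient Conditions.

**Theorem 2.** *Let $\kappa<\infty$. Suppose that $W_k\le V_k<\infty$ and $2^{-k}V_k=o(\mu_k)$ for a positive summable sequence $(\mu_k)$. Then every countable family of $A$-processes is dominated by a $B$-process. If $(V_k)$ is computable and $(\mu_k)$ is semicomputable from below, then complexity for $(A,B)$ exists.*

The proof replaces exponential weights by a family of concave potentials, one for each size of a jump in the posterior probability of a competitor. Other non-exponential potentials appear in [RFWM15, Alq20]. Bounding sums of Hellinger distances by means of square roots is a classical device; see, e.g., [HM07].

For $p\in(0,1)$ and $q\in[0,1]$, put
$$d(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\ \ge\ \tfrac12(\sqrt p-\sqrt q)^2 .$$
The *order* of $(p,q)$ is the least $k\ge1$ such that $\max\{q/p,(1-q)/(1-p)\}\le2^k$.

**Lemma 2.** *Let $\kappa<\infty$. Then $H_B\le H_A$. For each $p\in(0,1/2]$ there is a real $\sigma$ such that the function $D_p(q)=H_B(p)+\sigma(q-p)-H_A(q)$ satisfies*
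$$D_p(q)\le12\kappa\,d(p,q)\quad\text{if $(p,q)$ has order }1,\tag{6}$$
$$D_p(q)\le qG(p,q)\le24W_k\,d(p,q)\quad\text{if $(p,q)$ has order }k\ge2.\tag{7}$$
*The same holds for $p>1/2$ with the outcomes exchanged.*

*Proof.* Letting $\delta\to0$ in (2) gives $H_B\le H_A$. Put
$$\sigma=\sup_{0<\delta\le p}\bigl(u(\delta)-\kappa\delta/p\bigr)\le u(p).$$
For $\delta,\delta'\in(0,p]$, monotonicity and (2) give
$$u(\delta)+v(\delta')\le\kappa\max(\delta,\delta')/p\le\kappa(\delta+\delta')/p .$$
Hence both $u(\delta)-\sigma$ and $v(\delta)+\sigma$ are at most $\kappa\delta/p$. This says that $D_p(q)\le\kappa(q-p)^2/p$ for $q\le2p$, which is the case of order 1. In this range $(q-p)^2/p\le2(1+\sqrt2)^2d(p,q)$, and (6) follows.

If the order is $k\ge2$, then $2p<q\le2^kp$. Replacing $\sigma$ by $u(p)$ gives $D_p(q)\le qG(p,q)$. Finally, $q\le2(1-1/\sqrt2)^{-2}d(p,q)\le24\,d(p,q)$. □

We may assume that $V_1\ge\kappa+1$. Put $R_a=24(V_1+\dots+V_{a-1})$. The function
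$$J(p)=H_A(p)-(1-p)H_A(0)-pH_A(1)$$
is nonnegative, computable, and zero at $0$ and $1$. Fix a computable nonincreasing sequence of positive rationals $\varepsilon_b\to0$ such that $J(p)\le\varepsilon_b$ whenever $\min(p,1-p)\le2^{-b}$.

**Lemma 3.** *Under the assumptions of Theorem 2, consider finitely many $A$-loss processes $L_j$, integers $2\le a_j\le b_j$ and $N_j\ge0$, and numbers $C_j>0$. If a bound $U$ satisfies*
$$U(x)\ge\min\{L_j(x)+C_j: |x|\le N_j\}$$
*for all $x$, where $\min\emptyset=\infty$, then*
$$-\operatorname{val}U\le\sum_j\Bigl(\frac{R_{a_j}^2}{4C_j}+48\sum_{k=a_j}^{b_j}2^{-k}V_k+N_j\varepsilon_{b_j}\Bigr).$$

*Proof.* We may assume that $\operatorname{val}U$ is finite. Take an experiment attaining it. Choose $\theta=\theta(X)$ so that $|X|\le N_\theta$ and $U(X)\ge L_\theta(X)+C_\theta$.

Let $\pi_t^j$ be the conditional probability of $\theta=j$ after $t$ bits. Let $q_t^j$ be the conditional probability that the next bit is 1, given these bits and $\theta=j$. Terms with $\pi_t^j=0$ are omitted below. We have $\sum_j\pi_t^jq_t^j=p_t$ and
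$$\mathbf EL_\theta(X)\ge\mathbf E\sum_{t<\tau}\sum_j\pi_t^jH_A(q_t^j).$$
Steps with $p_t\in\{0,1\}$ can be discarded, since there $q_t^j=p_t$ and $H_B\le H_A$. At the other steps the linear terms of $D_{p_t}$ cancel in the sum over $j$. Therefore
$$-\operatorname{val}U\le\sum_j\Bigl(\mathbf E\sum_{t<\tau}\pi_t^jD_{p_t}(q_t^j)-C_j\pi_0^j\Bigr).\tag{8}$$

Fix $j$ and drop it from the notation. The martingale $\pi_t$ is multiplied at each step by $q_t/p_t$ or by $(1-q_t)/(1-p_t)$. So the conditional expectation of $\sqrt{\pi_{t+1}}$ is $\sqrt{\pi_t}\,(1-d(p_t,q_t))$.

Let $F_k(\pi)=\min\{1,\sqrt{2^{k-1}\pi}\}$. By concavity, $F_k(\pi_t)$ is a nonnegative supermartingale. At a step of order $k$ we have $2^{k-1}\pi_t\le1$, because $\pi_{t+1}\le1$ for both outcomes. At such a step the expected decrease of $F_k(\pi_t)$ is at least
$$\sqrt{2^{k-1}\pi_t}\;d(p_t,q_t)\ge2^{k-1}\pi_t\,d(p_t,q_t).$$
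It follows that
$$\mathbf E\sum_{t\text{ of order }k}\pi_t\,d(p_t,q_t)\le2^{1-k}F_k(\pi_0)\le\min\{2^{1-k},\sqrt{\pi_0}\}.$$

By Lemma 2, the steps of order less than $a$ contribute at most $R_a\sqrt{\pi_0}$ to (8), and $R_a\sqrt{\pi_0}-C\pi_0\le R_a^2/(4C)$. The steps of order $k\in[a,b]$ contribute at most $48\cdot2^{-k}V_k$.

Consider a step of order greater than $b$, say with $p_t\le1/2$. Then $p_t<2^{-b}$, $\pi_tq_t\le p_t$, and $G(p_t,q_t)\le G(p_t,1)\le J(p_t)/p_t$. By (7), the step contributes at most $\varepsilon_b$. There are at most $N$ such steps, since $\theta=j$ implies $\tau\le N$. □

*Proof of Theorem 2.* We first construct bounds $L_{i,n}$, for $i,n\ge1$, that are nonincreasing in $n$ and have two properties:

- each $L_{i,n}$ is everywhere at least some $A$-loss process;
- for each process $L$ to be dominated, $\lim_nL_{i,n}=L+1$ for some $i$.

For an arbitrary countable family, restrict its $i$th member, plus 1, to strings of length at most $n$.

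For the family of all superloss processes, we use the usual trimming of an enumeration. Let the $i$th program enumerate nonnegative rational upper estimates at strings. This gives a decreasing sequence of finite tables. Accept the next table once a strategy with rational interior predictions has been found whose loss is at most the table plus 1. Let $L_{i,n}$ be 1 plus the last table accepted within $n$ steps, or $\infty$ if there is none. If the program approximates an $A$-process from above, all its tables are accepted. The tables $L_{i,n}$ are computable.

Next put
$$E_i=\{k\ge2:2^{-k}V_k<2^{-i}\mu_k\}.$$
Each $E_i$ is cofinite. In the effective case these sets are uniformly enumerable (compare [BS11, Theorem 12]). Let $E_{i,n}$ be finite sets increasing to $E_i$. Choose integers $C(i,a)\ge2^{i+a}R_a^2$, nondecreasing in $a$. In the effective case make these choices computably. Put $N(i,a,b)=\lfloor2^{-i-a}/\varepsilon_b\rfloor$ and
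$$U_n(x)=\min\{L_{i,n}(x)+C(i,a): i\le n,\ [a,b]\subseteq E_{i,n},\ |x|\le N(i,a,b)\},$$
where $[a,b]$ ranges over nonempty intervals of integers. The bounds $U_n$ are nonincreasing in $n$.

Enlarging an interval does not increase $C$ or decrease $N$. So the minimum can be restricted to the maximal intervals of each $E_{i,n}$, which are disjoint. Apply Lemma 3 with one index $j$ for each pair consisting of $i$ and a maximal interval. We obtain
$$-\operatorname{val}U_n\le\sum_{i\ge1}\Bigl(\sum_{a\ge2}2^{1-i-a}+48\cdot2^{-i}\sum_k\mu_k\Bigr)=1+48\sum_k\mu_k .$$
Lemma 1(c) gives a $B$-process $K\le\inf_nU_n+O(1)$, which is a superloss process in the effective case.

Finally, let $L+1=\lim_nL_{i,n}$, and choose $a$ such that $E_i$ contains all $k\ge a$. Since $N(i,a,b)\to\infty$ as $b\to\infty$, we have $\inf_nU_n\le L+1+C(i,a)$ on all strings. □

### 3.3 Necessary Conditions.

We use the following property.

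**(M)** There is $C$ such that, for any two $A$-loss processes $L,L'$, some $B$-process is at most $\min(L,L')+C$.

**Lemma 4.** *If (M) fails, there are two computable $A$-loss processes such that no $B$-process dominates both.*

*Proof.* Fix a rational point $s^*\in A$ and let $h=\max(s^*_0,s^*_1)$. By Lemma 1(c), for every $n$ there are two strategies and a finite horizon such that the minimum of their losses, restricted to that horizon, is a bound $U_n$ with
$$\operatorname{val}U_n<-(n+1)h-n .$$
The inequality is strict, so the predictions can be taken to be rational interior points. Such strategies can then be found from $n$ by search.

Define two computable strategies as follows. Both predict $s^*$ until the first 1 has occurred. After $0^n1$ they follow the $n$th pair up to its horizon, and then return to $s^*$.

Suppose that $K$ dominates both with constant $C$. Then $y\mapsto K(0^n1y)-K(0^n1)$ is a $B$-process that is at most $U_n+(n+1)h+C$. For $n\ge C$ this contradicts Lemma 1(b). □

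**Lemma 5.** *Property (M) implies $\kappa<\infty$.*

*Proof.* Applying (M) and Lemma 1(a) to a constant strategy and long Bernoulli sequences gives $H_B\le H_A$. By symmetry, it suffices to bound $pg/\delta^2$ when $0<\delta\le p\le1/2$ and
$$g=2H_B(p)-H_A(p-\delta)-H_A(p+\delta)>0 .$$
For $\delta>1/14$ this follows from the boundedness of $H_B$. Let $\delta\le1/14$.

Draw a hidden bit $\theta$, equal to 1 with probability $1/4$. Let $\pi$ be its posterior probability of being 1. As long as $\pi\in[1/8,1/2]$, generate an outcome that equals 1 with probability $p-\delta$ if $\theta=0$, and with probability $p+\delta'$ if $\theta=1$. Here
$$\delta'=\delta(1-\pi)/\pi\in[\delta,7\delta].$$
Given only the past outcomes, the probability of 1 is $p$.

Each increment of the martingale $\pi$ has conditional variance
$$\frac{(1-\pi)^2\delta^2}{p(1-p)}\in\Bigl[\frac{\delta^2}{4p},\frac{2\delta^2}p\Bigr].$$
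So the exit time $\tau$ has finite expectation. At that time $\pi$ has moved by at least $1/8$, whence $\mathbf E\tau\ge p/(128\delta^2)$.

For each value of $\theta$, take a strategy whose predictions attain $H_A$ at the corresponding probabilities to within $g/4$. By the monotonicity of $v$ in (5),
$$H_B(p)-(1-\pi)H_A(p-\delta)-\pi H_A(p+\delta')=(1-\pi)\,\delta\,\bigl(u(\delta)+v(\delta')\bigr)\ge g/2 .$$
Apply (M) to the two strategies, and Lemma 1(a) to the experiment stopped at $\min(\tau,N)$. This gives $C\ge(g/4)\,\mathbf E\min(\tau,N)$. Letting $N\to\infty$, we get $pg/\delta^2\le512C$. □

**Lemma 6.** *Property (M) implies $\Sigma<\infty$. If, in addition, $(W_k)$ is computable and complexity for $(A,B)$ exists, then $2^{-k}W_k=o(\mathbf m(k))$.*

*Proof.* By symmetry, it suffices to consider $w_k=W_k^0$ and $\nu_k=2^{-k}w_k$. Both $W_k^0$ and $W_k^1$ are semicomputable from below, so both are computable if their sum is.

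If $H_B(0)<H_A(0)$, then $G$ is bounded above and both claims hold. Otherwise $H_B(0)=H_A(0)=e$. Subtract $e$ from the loss on outcome 0 in both games, and subtract $e$ times the number of zeros from all processes. This preserves $G$, nonnegativity, domination and semicomputability. So assume that $e=0$.

For a game $S$ and $y\ge1$, put
$$g_S(y)=yH_S(1/y)=\inf_{s\in S\cap\mathbb R^2}\bigl(s_1+(y-1)s_0\bigr).\tag{9}$$
This function is nonnegative and nondecreasing, and $G(1/y',1/y)=g_B(y')-g_A(y)$. For an integer $n\ge2$ and a finite $s\in A$, let
$$\Delta_k(n,s)=g_B(2^{k+1}n)-s_1-(n-1)s_0 .$$
We have
$$\sup_{n,s}\Delta_k(n,s)\ge w_k-g_A(2),\qquad \Delta_k(n,s)+ns_0/2\le w_{k+2}.\tag{10}$$
For the first inequality, given $y\le y'\le2^ky$, take $n=\max(2,\lfloor y\rfloor)$. Then $2^{k+1}n\ge y'$ and $g_A(n)\le g_A(y)+g_A(2)$. If $w_k=0$, take $n=2$. The second inequality follows from $g_A(n/2)\le s_1+(n/2-1)s_0$.

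*Step 1: each $w_k$ is finite.* Only the strings $0^t$ and $0^t1$ will matter, so we specify strategies along $0^\infty$ and give them a fixed prediction elsewhere. Since $H_A(0)=0$, there is a computable *idle* strategy whose prediction after $0^t$ has $s_0\le2^{-t-1}$.

Let a $B$-process $K$ dominate the idle strategy. Then the numbers $\beta_t=K(0^{t+1})-K(0^t)$ are nonnegative and summable. By (9),
$$g_B(y)\le K(0^t1)+y\beta_t\qquad(y\ge1).\tag{11}$$

Apply (M) to the idle strategy and the constant strategy $s$. Some $t<n$ has $\beta_t\le(C+1)/n$, and $K(0^t1)\le s_1+(n-1)s_0+C$. So (11) gives $\Delta_k(n,s)\le C+2^{k+1}(C+1)$. By (10), $w_k$ is finite.

*Step 2: a family of strategies.* Fix a rational $c_0>g_A(2)$. For each $k$ choose $n_k$ and $s^k$ with $\Delta_k(n_k,s^k)>w_k-c_0$. If $(w_k)$ is computable, this can be done effectively. By (10),
$$n_ks_0^k\le2w_{k+2}+2c_0 .\tag{12}$$

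The sequence $\sum_{1\le j<k}\mathbf m(k-j)/j^2$ is summable and semicomputable from below. Hence there is $c_1\ge1$ such that $\mathbf m(k-j)\le c_1j^2\mathbf m(k)$ for $1\le j<k$. Fix an integer $r\ge3$ with
$$c_1\sum_{l\ge1}(lr)^22^{3-lr}\le\tfrac12 .\tag{13}$$

Divide time into consecutive stages $k=1,2,\dots$, where stage $k$ consists of $k$ blocks of length $n_k$. For a residue $\rho$ modulo $r$ and $i\ge1$, define a strategy $\mathcal E_{\rho,i}$. It predicts $s^k$ in the $i$th block of each stage $k\ge i$ with $k\equiv\rho$, and it is idle at all other times.

For $K$ dominating the idle strategy, put
$$\mu_k=\sum_{t\text{ in stage }k}\frac{\bigl(g_B(2^{k+1}n_k)-K(0^t1)\bigr)^+}{2^{k+1}n_k}.$$
By (11), $\sum_k\mu_k\le\sum_t\beta_t<\infty$.

Suppose that $K$ also dominates $\mathcal E_{\rho,1},\dots,\mathcal E_{\rho,i}$. Let $k\equiv\rho$ and $k\ge i$. For $t$ in one of the first $i$ blocks of stage $k$, compare $K$ with the strategy active in that block. By (12),
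$$K(0^t1)\le s_1^k+(n_k-1)s_0^k+2\sum_lw_{k-lr+2}+O(k).$$
Here $l$ ranges over the positive integers with $lr<k$, and the implied constant may depend on $K$ and $i$. Summing over these $in_k$ values of $t$ gives
$$\mu_k\ge i2^{-k-1}\Bigl(w_k-2\sum_lw_{k-lr+2}-O(k)\Bigr),$$
that is,
$$\nu_k\le\frac{2\mu_k}i+\sum_l2^{3-lr}\nu_{k-lr+2}+O(k2^{-k}).\tag{14}$$

*Step 3: convergence.* For each $\rho$, property (M) supplies a process dominating the idle strategy and $\mathcal E_{\rho,1}$. Use it to define $\mu_k$ for $k\equiv\rho$. Then (14) holds for all $k$, with $i=1$ and a summable $(\mu_k)$. By (13),
$$\sum_{k\le N}\nu_k\le\tfrac12\sum_{k\le N}\nu_k+O(1)$$
uniformly in $N$. Thus $\sum_k\nu_k<\infty$.

*Step 4: the effective case.* Let $K$ be complexity and let $(w_k)$ be computable. All the strategies $\mathcal E_{\rho,i}$ are computable, so (14) holds for every $i$ and all $k\ge i$ with one sequence $(\mu_k)$.

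This sequence is semicomputable from below, because $K$ is semicomputable from above. Hence $\mu_k\le c_2\mathbf m(k)$, with $c_2$ independent of $i$. The sequence $(\nu_k)$ is computable and summable, so $\nu_k/\mathbf m(k)$ is bounded. Let $\lambda$ be its upper limit.

Divide (14) by $\mathbf m(k)$. Using (13), the reverse Fatou lemma and $k2^{-k}=o(\mathbf m(k))$, we obtain $\lambda\le2c_2/i+\lambda/2$. Since $i$ is arbitrary, $\lambda=0$. □

*Proof of Theorem 1.* Part 1 follows from Lemmas 4–6.

Every summable nonnegative sequence is $o(\mu_k)$ for some positive summable $(\mu_k)$. So Theorem 2 gives part 2.

In part 3, Proposition 1 says that $\Sigma$ is not random exactly when $2^{-k}W_k=o(\mathbf m(k))$. This condition is sufficient by Theorem 2 with $\mu=\mathbf m$. It is necessary by Lemma 6, since the existence of complexity implies (M) by Lemma 4. □

## 4 Mixability and the Legendre Transformation

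### 4.1 Comparison with Mixability.

The criterion allows $W_k$ to grow almost as fast as $2^k$. For example, $W_k=O(2^k/k^2)$ is admissible in Theorem 2. Mixability allows only linear growth. For a single game, descriptions of mixability through entropy are known [ERW12, MW18], and (15) below is a version for two games.

**Theorem 3.** *Let $B$ be convex. The pair $(A,B)$ is mixable if and only if $\kappa<\infty$ and $W_k=O(k)$.*

*Proof.* Write $\mathrm{KL}$ for relative entropy. Apply the Gibbs variational formula to each coordinate of (1). For $p\in(0,1)$ it gives
$$\langle p,z\rangle=\min\Bigl(\sum_i\pi_i\langle q_i,s^i\rangle+\frac1\eta\sum_i\pi_i\mathrm{KL}(q_i\|p)+\frac1\eta\mathrm{KL}(\pi\|w)\Bigr),$$
where the minimum is over probability vectors $\pi$ and numbers $q_i\in[0,1]$ with $\sum_i\pi_iq_i=p$. Taking the infimum over $w$ and the $s^i$, we see that mixability with constant $\eta$ is equivalent to
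$$H_B(p)-\sum_i\pi_iH_A(q_i)\le\frac1\eta\sum_i\pi_i\mathrm{KL}(q_i\|p)\tag{15}$$
for all such $p,\pi,q$.

Assume (15). Taking the points $p\pm\delta$ with equal weights and using $\mathrm{KL}(p\pm\delta\|p)\le\delta^2/(p(1-p))$, we get $\kappa\le4/\eta$. Next take the points $0,q$ with weights $1-p/q,\ p/q$. Since $\mathrm{KL}(q\|p)\le q\ln(q/p)$ and $(1-p/q)\mathrm{KL}(0\|p)\le p$, we get
$$G(p,q)\le(1+\ln(q/p))/\eta .$$
Together with the symmetric inequality, this gives $W_k=O(k)$.

Conversely, let $\kappa<\infty$ and $W_k=O(k)$. We have $\mathrm{KL}(q\|p)\ge2d(p,q)$, and for $q\ge2p$ also
$$\mathrm{KL}(q\|p)\ge q\ln(q/p)-q+p\ge\tfrac14q\ln(q/p).$$
Lemma 2, whose proof does not use computability, now gives $D_p(q)\le C\,\mathrm{KL}(q\|p)$ with $C$ independent of $p$ and $q$. Averaging over the $q_i$ yields (15). □

Let $\bar S$ be the smallest convex game containing $S$. The next lemma adapts the argument of [KV00, Lemma 3].

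**Lemma 7.** *Suppose that, for any two computable $S$-loss processes $L,L'$, some $S$-process dominates both $cL$ and $cL'$. Then $c\bar S\subseteq S$.*

*Proof.* Every point of a triangle is coordinatewise at least some point on its boundary, and $S$ is closed. So, if the inclusion fails, there are rational $s,s'\in S$, a number $t\in[0,1]$ and $\varepsilon>0$ such that $z=c((1-t)s+ts')$ satisfies $z+(\varepsilon,\varepsilon)\notin S$.

For any $S$-process $K$ and any $x$, some $\omega$ then satisfies $K(x\omega)\ge K(x)+z_\omega+\varepsilon$. Let $L,L'$ be the losses of the constant strategies $s,s'$. We obtain arbitrarily long $x$ with $K(x)\ge c\min(L(x),L'(x))+\varepsilon|x|$, a contradiction. □

**Corollary 1** (cf. [KV00, Theorem 1] and [KVV04]). *A computable game has predictive complexity if and only if it is mixable. If it is not mixable, it also has no complexity with signals from $[0,1]^2$.*

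*Proof.* A nonconvex game is not mixable, by Jensen's inequality, and it has no complexity, by Lemma 7. Let $A=B$ be convex.

Suppose that $\kappa<\infty$. For $p\le1/2$ we have $G(p,2p)\le\kappa/2$, and $G$ is bounded for $p>1/2$. So $W_1<\infty$. Since $A=B$, we have $G(p,q)+G(q,q')=G(p,q')$, whence $W_k\le kW_1$. By Theorems 3 and 2, the game is mixable and has complexity. If $\kappa=\infty$, it has neither property, by Theorems 3 and 1.

Complexity with signals, restricted to a constant computable signal, would be complexity without signals. □

**Corollary 2.** *Let $A,B$ be computable, let $B$ be convex, and let $A$ be given by a bounded loss function. Then complexity for $(A,B)$ exists if and only if the pair is mixable.*

*Proof.* The entropy $H_A$ is Lipschitz. If $\kappa<\infty$, then $H_B\le H_A$, so $(W_k)$ is bounded. By Theorems 1–3, both properties are equivalent to $\kappa<\infty$. □

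### 4.2 Complexity up to a Factor.

Let $S$ be convex, with $S\cap\mathbb R^2$ the epigraph of $f$. Let $f^*(t)=\sup_x(tx-f(x))$ be the Legendre transform. The function in (9) is $g_S(y)=-f^*(1-y)$.

Consider the pair $(cS,S)$ with $c>1$. If $H_S(0)>0$, the sequence $W_k^0$ is bounded. Otherwise
$$W_k^0=\sup_{y\ge1}\bigl(g_S(2^ky)-cg_S(y)\bigr)^+=\sup_{y\ge1}\bigl(cf^*(1-y)-f^*(1-2^ky)\bigr)^+ .\tag{16}$$
For $c=1$ only the curvature condition mattered. For $c>1$ only the series does.

**Corollary 3.** *Let $S$ be a computable convex game and let $c>1$ be computable. If $\Sigma=\infty$, then $S$ has no complexity up to the factor $c$. If $\Sigma<\infty$ and $(W_k)$ is computable, such complexity exists if and only if $\Sigma$ is not random.*

*Proof.* It suffices to show that
$$\kappa\le2W_1(1-1/c)^{-2}.\tag{17}$$
Let $\delta\le p\le1/2$. Concavity and nonnegativity give $H_S(p\pm\delta)\ge(1-\delta/p)H_S(p)$. So the bracket in (2) is nonpositive unless $\delta/p>1-1/c$. The bracket is nondecreasing in $\delta$, so it is at most $2pG(p,2p)\le2pW_1$. The case $p>1/2$ is symmetric. □

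**Remark 1.** For a nonconvex computable $S$ we obtain two bounds, which need not meet. If $S$ has complexity up to the factor $c$, then $c\bar S\subseteq S$ by Lemma 7, and the pair $(cS,\bar S)$ has $\Sigma<\infty$. Conversely, if $K$ is complexity for $(cS,\bar S)$ and $c'\bar S\subseteq S$ for a computable $c'\ge1$, then $c'K$ is complexity for $S$ up to the factor $cc'$.

### 4.3 Three Games.

In the examples we write $g=g_S$ and $D=2^k$.

**Example 1: complexity without allowable pairs.** Let the prediction $\gamma\in[0,1]$ lose $\ln^2\gamma$ on outcome 1 and $\ln^2(1-\gamma)$ on outcome 0. This game is convex and symmetric, and
$$g(y)=\inf_{0<\gamma<1}\bigl(\ln^2\gamma+(y-1)\ln^2(1-\gamma)\bigr).$$
Replacing $\gamma$ by $\gamma/(2D)$ shows that, for $y\ge2$ and $c>1$,
$$g(Dy)\le cg(y)+\frac c{c-1}\ln^2(2D).$$
For $y<2$ use $g(Dy)\le g(2D)$. Hence $W_k=O(k^2)$.

On the other hand, $g(1)=0$. Considering the cases $\gamma\le D^{-1/4}$ and $\gamma>D^{-1/4}$ gives
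$$W_k\ge g(D)\ge\min\{\tfrac1{16}\ln^2D,\ (D-1)/\sqrt D\}.$$
So $W_k$ has exact order $k^2$. By (17) and Theorem 2, complexity exists up to every computable factor $c>1$. By Theorem 3, no pair $(\beta,c)$ is allowable.

**Example 2: no factor suffices.** For the exponential loss, $S$ is the closure of $\{s\in(0,\infty)^2:s_0s_1\ge1\}$ and $g(y)=2\sqrt{y-1}$. By (16), $W_k=\infty$ as soon as $2^{k/2}>c$. There is no complexity up to any factor.

**Example 3: the randomness condition is needed.** We construct a computable convex game for which, with $c=2$, the sequence $(W_k)$ is computable and $\Sigma$ is finite and random.

Take a computable sequence of rationals $r_n\in[n^{-2},2]$ with a finite random sum. For instance, add $n^{-2}$ to the terms of a computable series for Chaitin's $\Omega$. Put
$$\ell_1=2,\qquad \ell_{j+1}=2\ell_j+v_j,\qquad \alpha_j=9^{-j^2},$$
where $v_j=\sqrt{r_n\ell_j}$ if $j=n^2$, and $v_j=0$ if $j$ is not a square. Then $v_j\le\sqrt{2\ell_j}\le\ell_j$ and $2^j\le\ell_j\le3^j$.

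Let $S$ be the smallest convex game containing the points $(\alpha_j,\ell_j+\alpha_j)$. Then
$$H_S(p)=\inf_j(\alpha_j+p\ell_j),\qquad g(y)=\min_j(\ell_j+\alpha_jy).$$
Truncating the infimum at $j$ causes an error of at most $\alpha_j$. So $H_S$ is computable, and by convexity so is $S$.

*Convergence.* Fix $y$, let $j$ attain the minimum in $g(y)$, and put $z=\alpha_jy$.

If $D\le9^{2j+1}=\alpha_j/\alpha_{j+1}$, estimate $g(Dy)$ using the indices $j$ and $j+1$. This gives
$$g(Dy)-2g(y)\le\min\{Dz-\ell_j,\ v_j-z\}.$$
The right side is at most $v_j$, and it is positive only if $Dv_j>\ell_j$.

If $D>9^{2j+1}$, let $i>j$ be least with $D\le9^{2i+1}$. Using the index $i+1$ gives
$$g(Dy)-2g(y)\le\ell_{i+1}\le3^{i+1}\le\sqrt D .$$

Consequently,
$$W_k^0\le2^{k/2}+\sum_{j:\,2^kv_j>\ell_j}v_j,\qquad \sum_k2^{-k}W_k^0\le O(1)+2\sum_nr_n<\infty .$$
Since $H_S(1)>0$, the sequence $W_k^1$ is bounded. Thus $\Sigma<\infty$.

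*Computability.* In both cases above, a positive difference requires $j\le2k$. The index $j$ can attain the minimum only if $y\le2\ell_{j+1}/\alpha_j$. So (16) is a maximum over a computably bounded interval. With the outcomes exchanged, $G(p,q)$ is negative for all $p$ below a fixed positive number, so $W_k^1$ is also a maximum over a computable compact set. Hence $(W_k)$ is computable.

*Randomness.* For $j=n^2$, compute an integer $k_n$ with
$$12\ell_j/v_j\le2^{k_n}\le48\ell_j/v_j ,$$
and let $y=v_j/(4\alpha_j)\ge1$. Then $g(y)\le\ell_j+v_j/4$, while
$$g(2^{k_n}y)\ge\min\{\ell_{j+1},2^{k_n}v_j/4\}=\ell_{j+1}.$$
Therefore $W_{k_n}\ge v_j/2$ and $2^{-k_n}W_{k_n}\ge r_n/96$.

From $n$ to $n+1$ the ratio $\ell_j/v_j$ grows by a factor of at least $2^n/n$. So $k_n$ is eventually strictly increasing, and $\mathbf m(k_n)=O(\mathbf m(n))$. By Proposition 1, $r_n$ is not $o(\mathbf m(n))$. Hence $2^{-k}W_k$ is not $o(\mathbf m(k))$, and $\Sigma$ is random.

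By (17) and Theorem 1, some $S$-process $K$ satisfies $K\le2L+O(1)$ for every superloss process $L$, but no such $K$ is semicomputable from above.
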